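# Asynchronous Sensitivity-Based Distributed NMPC with State Constraints: A Shortest-Path Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitivity-based distributed programming (SBDP) solves input-constrained continuous-time optimal control problems asynchronously if the horizon is short. This paper determines when that property survives state constraints. We consider smooth input-affine networks with quadratic input costs. The state bounds may have any order, can be influenced by their own agent, and satisfy a linear independence condition with respect to the unconstrained inputs. SBDP converges R-linearly on short horizons for all such networks with a given dependency graph if and only if every shortest path from the inputs to a bounded state stays inside the agent that owns the bound. The convergence proof needs neither strict complementarity nor a junction structure. Under the criterion, a weighted proximal term gives local convergence to coercive solutions on every horizon if delays are bounded. For short horizons, nominal stability and an arbitrarily small tightening, a fixed number of iterations yields constraint satisfaction at all times and exponential stability.

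## 1. Introduction

Cooperative distributed model predictive control (DMPC) lets a network of agents solve one central optimal control problem (OCP) by neighbor-to-neighbor communication. In sensitivity-based schemes, each agent solves its own OCP with the neighboring trajectories frozen and accounts for its effect on the neighbors by a linear term (Scheu and Marquardt, 2011; Pierer von Esch et al., 2024). Pierer von Esch et al. (2026) show that asynchronous SBDP converges on short horizons and stabilizes the closed loop after finitely many iterations. They treat input constraints and name state constraints as future work.

Existing results do not cover this step. Finite-dimensional analyses of SBDP (Pierer von Esch et al., 2025a,b) apply to one fixed discretization at a time. Other distributed methods with constraint guarantees likewise concern static or discrete-time problems (Köhler et al., 2019; Liu et al., 2026; Bodmer et al., 2026). In continuous time, the multiplier of a state constraint is a measure (Hartl et al., 1995), and junctions can accumulate from order three on (Robbins, 1980). The adjoint, which SBDP transmits, may jump at times that move with the data, so supremum-norm estimates are unavailable. Lipschitz stability in weaker norms, without assumptions on the contact set, was established for order one by Dontchev and Hager (1998) and for order two by Hermant (2009).

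This paper shows that the extension depends on which input reaches a bound first. For input-affine networks with quadratic input costs and independent active bounds, the results are as follows.

- If every shortest path from the inputs to a bounded state stays inside its agent, unregularized SBDP converges on short horizons, for bounds of any order and without a delay bound (Theorem 1).
- A weighted proximal term removes the horizon restriction near a coercive solution if delays are bounded. It also handles certain ties between agents, as in vehicle platoons (Theorem 2).
- In linear-quadratic problems with a single, strictly active bound, a faster path through another agent causes superexponential error amplification on every horizon, however weak the coupling (Theorem 3). The path condition is therefore necessary as a property of the graph once ties are included (Corollary 1).
- In the setting of Theorem 1, nominal stability and an arbitrarily small tightening imply stability and constraint satisfaction of the inexact closed loop (Theorem 4).

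Several ingredients are borrowed. Relative degrees were read as path lengths and used for input-output pairing by Daoutidis and Kravaris (1992). Primitives of multipliers are the central device of Hermant (2009). Exponential weights are standard in waveform relaxation (Lelarasmee et al., 1982). A related obstruction that short time windows cannot remove occurs in the co-simulation of differential-algebraic equations (Arnold and Günther, 2001). Using the Lagrangian as a merit function, with multiplier steps bounded by primal steps, follows Hong et al. (2016).

Section 2 states the problem and the criterion. Section 3 presents and analyzes the algorithm, Section 4 treats the closed loop, and Section 5 gives examples. Section 6 concludes.

*Notation:* The indices $i,j$ refer to agents and $k,m,c$ to scalar components. $D$ is the time derivative, $\|\cdot\|$ the norm of $L^2(0,T)$, and $N_{\mathcal K}$ the normal cone of a convex set $\mathcal K$. The constant $K$ may change from line to line.

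## 2. Problem statement

The agents $i\in\mathcal V=\{1,\dots,M\}$ form an undirected graph with neighborhoods $\mathcal N_i$. At each sampling time $t_\ell=\ell\Delta t$, they solve for $\xi=x(t_\ell)$ the OCP

$$
\begin{aligned}
V(\xi)=\inf_{u\in L^2}\ &\sum_{i\in\mathcal V}J_i,\qquad J_i=L_i(x_i(T))+\int_0^T l_i(x_i,x_{\mathcal N_i})+\tfrac12u_i^\top R_iu_i\,d\tau\\
\text{s.t. }\ &\dot x_i=f_i(x_i,x_{\mathcal N_i})+B_i(x_i)u_i,\qquad x_i(0)=\xi_i,\\
&u_i(\tau)\in\mathbb U_i,\qquad x_c(\tau)\le b_c-\sigma\tau\quad(c\in\mathcal C).
\end{aligned}\tag{1}
$$

All functions are smooth and $R_i\succ0$. The functions $f_i$ and $l_i$ are neighbor-affine, i.e., sums of terms that involve $x_i$ and at most one $x_j$. The costs $l_i,L_i$ are nonnegative on $\mathbb X=\{x: x_c\le b_c,\ c\in\mathcal C\}$. Each $\mathbb U_i$ is the product of a Euclidean space, containing the *free* inputs, and a nonempty closed convex set, containing the *restricted* inputs. The slope $\sigma\ge0$ is fixed and needs to be positive only in Section 4. A nonlinear constraint $h(x_i)\le0$ fits into (1) after appending $h(x_i)$ to the state.

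Write the scalar dynamics as $\dot x_k=F_k(x,u)$. The *dependency graph* has the scalar inputs and states as vertices, and an arc $m\to k$ if $F_k$ may depend on variable $m$. We suppose that every state is reachable from an input, and that every bounded state is reachable from an input by a path inside its own agent.

The *depth* $r_k$ is the length of a shortest path from the set of all inputs to $k$. Inputs have depth zero, and $\bar r=\max_kr_k$. Thus $F_k$ depends only on variables of depth at least $r_k-1$. An arc $m\to k$ is *tight* if $r_k=r_m+1$, and its gain $a_{km}(x)$ is the partial derivative of $F_k$ with respect to variable $m$.

Along the dynamics, the derivatives of $x_k$ of order below $r_k$ are functions of the state, and $D^{r_k}x_k$ is affine in $u$. The coefficient of an input is the sum, over all tight paths from that input to $k$, of the products of the gains. Let $\beta_c(x)$ be the row of coefficients of the free inputs in $D^{r_c}x_c$. Fix a compact set $\mathbb X_0\subset\mathbb X$ and put $\mathbb X_\alpha=\{\xi\in\mathbb X_0:V(\xi)\le\alpha\}$.

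**Assumption 1.** For every $x\in\mathbb X_0$, the rows $\beta_c(x)$ of the bounds with $x_c=b_c$ are linearly independent.

This is the usual regularity condition for state constraints. It concerns the central problem only. The decomposition enters through the following criterion.

**Assumption 2.** For every $c\in\mathcal C$, each shortest path from the set of inputs to $c$ consists of variables of the agent that owns $x_c$.

The *core* consists of all inputs and all states on these paths. A tight arc into a core state can be completed to a shortest path to a bounded state. Assumption 2 therefore implies:

$$
\text{every tight arc into a core state starts at a core variable of the same agent.}\tag{2}
$$

Neighbors may still act on core states through arcs that are not tight, so no matching condition is imposed.

## 3. Asynchronous sensitivity-based DMPC with state constraints

### 3.1. Asynchronous SBDP and DMPC control law

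In SBDP, agent $i$ freezes the neighboring trajectories at the available values, marked by a hat. Subject to its own dynamics and constraints, it minimizes

$$
J_i+\sum_{j\in\mathcal N_i}\int_0^Tg_{ji}^\top(x_i-\hat x_i)\,d\tau,\qquad g_{ji}=\nabla_{x_i}\big(l_j+\hat\lambda_j^\top f_j\big)(\hat x),\tag{3}
$$

where $\lambda_j$ is the adjoint of agent $j$. We include the agent's own state bounds among these constraints and describe the iteration in variables suited to them.

Let $\pi_k(\tau;\xi)$ be the Taylor polynomial of degree $r_k-1$ of $x_k$ at $\tau=0$ along the central dynamics. It does not depend on the input and can be computed in $\bar r-1$ neighbor exchanges. A vector $w\in L^2$ represents the trajectories

$$
u_m=w_m,\qquad x_k(\tau)=\pi_k(\tau;\xi)+\int_0^\tau\frac{(\tau-s)^{r_k-1}}{(r_k-1)!}\,w_k(s)\,ds .\tag{4}
$$

Let $\eta$ collect the lower derivatives $D^nx_k$, $n<r_k$. The input and state constraints of agent $i$ define a closed convex set $\mathcal K_i$ for $w_i$ that does not depend on the neighboring trajectories. Put $\mathcal K=\prod_i\mathcal K_i$ and

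$$
E_k(w)=D^{r_k-1}\big(F_k(x,u)-\dot x_k\big),\qquad \mathcal L_i=J_i+\langle\mu_i,E_i\rangle,\qquad \mathcal L=\sum_i\mathcal L_i .
$$

**Lemma 1.** The maps $J_i$ and $E$ are smooth on $L^2$, and there are smooth functions $e_k$ such that

$$
E_k(w)=-w_k+\sum_{m\to k\text{ tight}}a_{km}(x)w_m+e_k(\eta)=:\big(A(x)w+e(\eta)\big)_k .\tag{5}
$$

For neighboring trajectories of the form (4), the solutions of the dynamics of agent $i$ are exactly the trajectories (4) with $E_i(w)=0$. If $\mu_k$ arises from $\lambda_k$ by $r_k-1$ integrations over $[\tau,T]$, then

$$
\langle\mu_k,E_k(w)\rangle=\int_0^T\lambda_k(F_k-\dot x_k)\,d\tau\quad\text{for all }w.\tag{6}
$$

*Proof.* For $r_k=1$, (5) expresses input affinity. For $r_k\ge2$, the chain rule gives $D^{r_k-1}F_k=\sum_m\partial_mF_k\,D^{r_k-1}x_m$ plus terms with derivatives of lower order. The factor $D^{r_k-1}x_m$ equals $w_m$ on tight arcs and belongs to $\eta$ otherwise. This proves (5). Smoothness follows because $w\mapsto\eta$ is a bounded affine map into the continuous functions.

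The derivatives of $F_k-\dot x_k$ of order at most $r_k-2$ at $\tau=0$ depend only on $\eta(0)$ and vanish by the choice of $\pi$. Hence $F_k-\dot x_k$ is the $(r_k-1)$-fold primitive of $E_k$. This gives (6) and shows that $E_i=0$ implies the dynamics.

Conversely, a local solution lies in $H^1$. Suppose all states of depth at least $n$ lie in $H^n$ and have the prescribed initial derivatives of order below $n$. A state of depth at least $n+1$ is driven only by these states, so it has the same property for $n+1$. Induction yields (4). ∎

The iterate of agent $i$ is $p_i=(w_i,\mu_i)$, and its local problem reads

$$
\min_{w_i\in\mathcal K_i}\ J_i(w_i,\hat w_{\mathcal N_i})+\sum_{j\in\mathcal N_i}\langle\nabla_{w_i}\mathcal L_j(\hat p),w_i\rangle+\frac\gamma2\|w_i-\hat w_i\|_\star^2\quad\text{s.t.}\quad E_i(w_i,\hat w_{\mathcal N_i})=0 .\tag{7}
$$

Here $\mu_i$ is the multiplier of the equality constraint. By (6), the case $\gamma=0$ is the original method (3), with the adjoint represented by its primitive. The norm $\|\cdot\|_\star$ is specified in (11). If (7) is nonconvex, its solution means the locally unique minimizer constructed below. The norm $\|p-p^*\|$ controls the input error in $L^2$ and the state error uniformly in time.

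**Algorithm 1** (agent $i$).

0. Compute the polynomials $\pi_k$ of the own states. Choose $p_i^0$ and send both to the neighbors.
1. Solve (7) with the current own iterate and the available neighboring iterates.
2. Send the new $p_i$, store any iterates that have arrived, and return to Step 1.

### 3.2. Characterization of the asynchronous process

At each event $q=0,1,\dots$, some agents update. An updating agent $i$ computes $p_i^{q+1}$ from $p_i^q$ and $p_j^{q-d_{ij}(q)}$, $j\in\mathcal N_i$, where $0\le d_{ij}(q)\le q$. The other agents keep their iterates.

The initial iterates have *generation* zero. The generation of a new iterate is one plus the smallest generation among the iterates used to compute it. Agents can track it with a counter in each message. The next assumption is needed only in Theorem 2.

**Assumption 3.** There is an integer $d\ge1$ such that $d_{ij}(q)\le d$ and every agent updates within any $d$ consecutive events.

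Under this partial asynchronism (Bertsekas and Tsitsiklis, 1989), every $p_i^q$ has generation at least $\lfloor q/(2d)\rfloor$.

The DMPC law starts Algorithm 1 at $p^0=0$ with $\gamma=0$. On $[t_\ell,t_{\ell+1})$, each agent applies the initial segment of the input of an iterate of generation at least $\bar n$. Sampling is synchronous, and computation time is neglected.

### 3.3. Algorithmic analysis

The analysis rests on an elementary case of strong regularity (Robinson, 1980) that requires no knowledge of the active set.

**Lemma 2.** Let $\mathcal K$ be a nonempty closed convex subset of a Hilbert space, and let $\mathcal W^0$ be a subspace with $\mathcal K+\mathcal W^0=\mathcal K$. Let the bounded operator $G$ have a bounded right inverse $S$ with range in $\mathcal W^0$. Let $H$ be bounded, self-adjoint, and coercive on $\ker G$. Then

$$
0\in Hw+G^*\mu+v+N_{\mathcal K}(w),\qquad Gw=y
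$$

has exactly one solution $(w,\mu)$. It is Lipschitz in $(v,y)$, with a constant depending only on $\|H\|$, $\|S\|$, and the coercivity constant.

*Proof.* Normal vectors are orthogonal to $\mathcal W^0$, so necessarily $\mu=-S^*(Hw+v)$. The inclusion then reads $\langle Hw+v,(I-SG)(\tilde w-w)\rangle\ge0$ for all $\tilde w\in\mathcal K$. Since $(I-SG)\mathcal K=\mathcal K\cap\ker G$, this is a strongly monotone variational inequality for $w-Sy$ on a set independent of $(v,y)$. Its solution exists, is unique, and is Lipschitz in $HSy+v$. ∎

The first main result concerns the unregularized method.

**Theorem 1.** Let Assumptions 1 and 2 hold and $\gamma=0$. For all $\alpha,\varrho>0$ and $C\in(0,1)$, there are $\bar T,K>0$ with the following property. If $T\le\bar T$ and $\xi\in\mathbb X_\alpha$, then (1) has a unique minimizer, and its primal-dual pair satisfies $\|p^*\|\le K$. For $\|p^0\|\le\varrho$, Algorithm 1 is well defined, and every iterate of generation $n$ satisfies

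$$
\|p_i-p_i^*\|\le KC^n\|p^0-p^*\| .\tag{8}
$$

*Proof.* We compare the iteration with a frozen one that terminates after finitely many generations.

*Step 1: Localization.* By compactness and Assumption 1, there is $\delta>0$ such that, for all $\xi\in\mathbb X_0$, the rows $\beta_c(\xi)$ with $c\in\mathcal A=\{c:\xi_c\ge b_c-\delta\}$ are uniformly independent. On any fixed $L^2$-ball, $\sup_\tau|\eta(\tau)-\eta(0)|=O(\sqrt T)$. For small $T$, the bounds outside $\mathcal A$ are therefore inactive on that ball, and we drop them. Then $\mathcal K+\mathcal W^0=\mathcal K$, where $\mathcal W^0$ consists of the directions that vanish in the restricted inputs and in the components $c\in\mathcal A$.

Admissible inputs of cost at most $\alpha+1$ are bounded in $L^2$. For small $T$, their trajectories stay within distance one of $\xi$. Their representations thus satisfy $\|w\|\le\varrho_0$, with $\varrho_0$ independent of $T$ and $\xi$.

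*Step 2: The frozen problem.* Let $A=A(\xi)$ have the agent blocks $A_{ij}$, and write

$$
\mathcal L_i=\tfrac12\langle u_i,R_iu_i\rangle+\langle\mu_i,(Aw)_i\rangle+\tilde{\mathcal L}_i .
$$

On a fixed ball, the first and second derivatives of $\tilde{\mathcal L}_i$ with respect to $p$ are $O(\sqrt T)$. Indeed, $\|e(\eta)\|=O(\sqrt T)$ by boundedness. Every other term contains at most two $L^2$ factors, together with $A(x)-A(\xi)$ or a variation of $\eta$. The latter are $O(\sqrt T)$ in the supremum norm for unit variations of $w$.

With $H_i=\operatorname{diag}(R_i,0)$, the optimality conditions of (7) become

$$
\begin{aligned}
0&\in H_iw_i+A_{ii}^\top\mu_i+\sum_{j\in\mathcal N_i}A_{ji}^\top\hat\mu_j+\zeta_i'+N_{\mathcal K_i}(w_i),\\
0&=A_{ii}w_i+\sum_{j\in\mathcal N_i}A_{ij}\hat w_j+\zeta_i'' .
\end{aligned}\tag{9}
$$

The remainder $\zeta_i=(\zeta_i',\zeta_i'')$ is a function of $(p_i,\hat p)$ whose size and Lipschitz constant on a fixed ball are $O(\sqrt T)$.

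First regard $\zeta_i$ as a parameter. The equation $A_{ii}h=y$ determines the state components of $h$ from its input components by recursion on the depth. Hence $H_i$ is uniformly coercive on $\ker A_{ii}$. By Assumption 2, the free inputs enter $h_c$ through the row $\beta_c(\xi)$. They can therefore be chosen so that $h_c=0$ for all own $c\in\mathcal A$, with the restricted inputs set to zero. This is a uniformly bounded right inverse $S_i$ with range in $\mathcal W^0$.

By Lemma 2, (9) has a unique solution $\Phi_i^0(\hat p,\zeta_i)$, with a Lipschitz constant independent of $T$ and $\xi$. Moreover, $\Phi_i^0(0,0)$ is uniformly bounded. Its primal part minimizes $\langle u_i,R_iu_i\rangle$ over $(I-S_iA_{ii})\mathcal K_i$, and this set contains a point of norm at most $K\varrho_0$.

*Step 3: Triangular structure.* Assign level zero to the components $w_k,\mu_k$ in the core. Outside the core, assign level $-r_k$ to $\mu_k$ and level $r_k$ to $w_k$. For fixed $\zeta_i$, each component of $\Phi_i^0$ depends only on components of $\hat p$ of strictly lower level. To see this, solve (9) in the following order.

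1. A state $k$ outside the core is unconstrained. Stationarity gives $\mu_k=\sum_{k\to m\text{ tight}}a_{mk}\mu_m+\zeta_k'$, with hats on foreign multipliers. By (2), all these $m$ lie outside the core, and they have depth $r_k+1$.
2. By (2), the core equations involve only own core components of $w$. Together with stationarity in the core variables, they form a system of the type in Lemma 2. Its data are $\zeta_i$ and multipliers outside the core.
3. Outside the core, $w_k=\sum_{m\to k\text{ tight}}a_{km}w_m+\zeta_k''$, where each $m$ lies in the core or has depth $r_k-1$.

For $\vartheta\in(0,1)$, let $|p|_\vartheta$ be the largest $L^2$ norm of a scalar component multiplied by $\vartheta^{\text{level}}$. In this norm, $\Phi_i^0(\cdot,\zeta_i)$ has Lipschitz constant at most $K\vartheta$. Fix $\vartheta$ such that $K\vartheta\le C/4$.

*Step 4: Contraction.* Choose a closed $|\cdot|_\vartheta$-ball $\mathcal B$ about zero that contains all points of norm at most $\max\{\varrho,\varrho_0\}$. Let its radius be at least $4(\max_i|\Phi_i^0(0,0)|_\vartheta+1)$, uniformly in $T$ and $\xi$. Then choose $\bar T$ such that, on $\mathcal B$, the remainder changes $\Phi_i^0$ by at most one and contributes a Lipschitz constant of at most $C/4$ in each of $p_i$ and $\hat p$.

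For $\hat p\in\mathcal B$, the map $p_i\mapsto\Phi_i^0(\hat p,\zeta_i(p_i,\hat p))$ is a contraction into the ball of half the radius. Its fixed point $\Phi_i(\hat p)$ solves (9), and

$$
|\Phi_i(\hat p)-\Phi_i(\hat p')|_\vartheta\le\frac{C/2}{1-C/4}|\hat p-\hat p'|_\vartheta\le C|\hat p-\hat p'|_\vartheta .\tag{10}
$$

Thus $\Phi=(\Phi_i)_i$ has a unique fixed point $p^*\in\mathcal B$, which satisfies the central optimality conditions. The ball $\mathcal B$ is a product over the agents and $|\cdot|_\vartheta$ is a maximum norm. Induction on the generation therefore gives (8).

*Step 5: Minimality.* Let $w^*+h$ be feasible with $(w^*+h,\mu^*)\in\mathcal B$. Then $\|Ah\|=O(\sqrt T)\|h\|$, so $\|h\|\le K\|h_u\|$ for the input part $h_u$. The first-order term of $\mathcal L(\cdot,\mu^*)$ is nonnegative. The cost thus increases by at least

$$
\tfrac12\langle h_u,Rh_u\rangle-O(\sqrt T)\|h\|^2,\qquad R=\operatorname{diag}(R_i),
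$$

which is positive for $h\neq0$ and small $\bar T$. By Step 1, this covers all competitors of cost at most $\alpha+1$. The same argument with $A_{ii}$ shows that $\Phi_i(\hat p)$ gives the unique minimizer of (7) in the ball. ∎

The proof uses only that each state bound is a closed convex condition on one component of $w$. Touch points, boundary arcs, and accumulating junctions need no separate treatment.

For long horizons, we use the proximal term in (7), which also permits a weaker path condition. A *grading* assigns an integer $\operatorname{gr}(k)\ge0$ to each variable. It must be nondecreasing along tight arcs and strictly increasing along tight arcs between different agents. Let $A^0$ and $\beta_c^0$ be formed like $A$ and $\beta_c$, using only tight arcs with constant grade. Set

$$
\|w\|_\star^2=\sum_k\vartheta^{2\operatorname{gr}(k)}\int_0^Te^{-2\kappa\tau}w_k(\tau)^2\,d\tau .\tag{11}
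$$

A grading is *regular* at a feasible $w^*$ if, at every time $\tau$, the rows $\beta_c^0(x^*(\tau))$ of the active bounds are independent. Under Assumption 2, take grade zero on the core and $r_k$ elsewhere. Then $\beta_c^0=\beta_c$, so regularity is just the central independence condition along $x^*$.

In the next lemma and in the proof of Theorem 2, the spaces of $w$ and $E$ carry the norm (11). Gradients and multipliers are taken with respect to its inner product, and we omit the star.

**Lemma 3.** Let a grading be regular at $w^*$. There are a constant $K$ and a subspace $\mathcal W^0=\prod_i\mathcal W_i^0$ such that $\mathcal K$ coincides near $w^*$ with a product of closed convex sets invariant under $\mathcal W^0$, and the following holds. For every $\varepsilon>0$, there are $\vartheta,\kappa$ and a neighborhood of $w^*$ on which

1. $\|\partial_{w_j}E_i\|\le\varepsilon$ for $j\ne i$;
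2. $\partial_{w_i}E_i$ and $E'$ have right inverses of norm at most $K$ with range in $\mathcal W_i^0$ and $\mathcal W^0$, respectively.

*Proof.* Let $\Omega_c$ be the closed set of times at which bound $c$ has slack at most $\delta$. For small $\delta$, the rows $\beta_c^0(x^*(\tau))$ with $\tau\in\Omega_c$ are independent at each $\tau$. Imposing bound $c$ only on $\Omega_c$ does not change $\mathcal K$ near $w^*$. Let $\mathcal W^0$ consist of the directions whose restricted inputs vanish and whose variation of each $x_c$ vanishes on $\Omega_c$.

By the Cauchy-Schwarz inequality, a direction $h$ changes $\eta(\tau)$ by at most $K\kappa^{-1/2}e^{\kappa\tau}$ times the unweighted norm of $e^{-\kappa\cdot}h$. Call an operator *of lower order* if it multiplies this variation by a fixed $L^2$ matrix. For fixed $\vartheta$, its norm tends to zero as $\kappa\to\infty$. By (5), $E'(w^*)-A(x^*)$ is of lower order. Also $\|A(x^*)-A^0(x^*)\|\le K\vartheta$, since the omitted arcs increase the grade. Choosing first $\vartheta$ and then $\kappa$ makes $E'(w^*)-A^0$ arbitrarily small. As $A^0$ is block diagonal in the agents, the first claim follows at $w^*$.

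Cover $[0,T]$ by finitely many relatively open intervals $I_n$ such that the rows with $c\in\mathcal A_n=\{c:\Omega_c\cap I_n\ne\emptyset\}$ are uniformly independent on $I_n$. As in Step 2 above, $A^0$ has a bounded matrix right inverse $S_n(\tau)$ on $I_n$ whose rows vanish for $c\in\mathcal A_n$ and for the restricted inputs. It can be chosen block diagonal in agent and grade, so its bound is independent of $\vartheta,\kappa$.

Take smooth functions $\chi_n$ supported in $I_n$ with $\sum_n\chi_n^2=1$. Given $y$, form the state and input variation represented by $S_n\chi_ny$, and multiply that trajectory by $\chi_n$. The result lies in $\mathcal W^0$. Indeed, its component $c$ vanishes identically if $c\in\mathcal A_n$, and $\chi_n$ vanishes on $\Omega_c$ otherwise.

Let $\tilde Sy$ represent the sum of these trajectories. By the Leibniz rule, $\tilde S=\sum_n\chi_n^2S_n$ up to terms of lower order. Hence $\|\tilde S\|\le K$, and $E'\tilde S$ and $(\partial_{w_i}E_i)\tilde S_i$ can be made arbitrarily close to the identity. A Neumann series gives the right inverses. Both claims extend to a neighborhood by continuity. ∎

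**Theorem 2.** Let $T>0$ be arbitrary and let Assumption 3 hold. Let $p^*$ satisfy $E(w^*)=0$ and $0\in\nabla_w\mathcal L(p^*)+N_{\mathcal K}(w^*)$, with $\nabla^2_{ww}\mathcal L(p^*)$ coercive on $\ker E'(w^*)$. Let a grading be regular at $w^*$. Then there are $\vartheta,\kappa,\gamma_0$ such that, for each $\gamma\ge\gamma_0$, there are $K,\varrho>0$ and $C\in(0,1)$ with

$$
\|p^q-p^*\|\le KC^q\|p^0-p^*\|\qquad\text{whenever }\|p^0-p^*\|\le\varrho .
$$

*Proof.* We work in a small product neighborhood of $p^*$ on which Lemma 3 applies. Below, $K$ is independent of $\varepsilon$ and $\gamma$, whereas $\Lambda$ may depend on $\varepsilon$ but not on $\gamma$. The symbol $\varepsilon'$ denotes quantities bounded by $K\varepsilon+\Lambda/\gamma$. They are made small by choosing first $\varepsilon$ and then $\gamma_0$.

For $\gamma>\Lambda$, the Lagrangian of (7) is locally strongly convex in $w_i$. Lemma 2 applies to the optimality conditions linearized at $p^*$. The contraction principle then gives a locally unique minimizer with a primal-dual pair $\Phi_i(\hat p)$ that is Lipschitz near $p^*$ and satisfies $\Phi_i(p^*)=p_i^*$.

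*Step 1: Residuals.* Put $s^q=w^{q+1}-w^q$, $z^q=\mu^{q+1}-\mu^q$, and

$$
y_q=\gamma^2\|s^q\|^2+\|z^q\|^2,\qquad Y_q=\sum_{n=q-2d}^{q}y_n\quad(q\ge2d).
$$

Iterates with indices in $[q-2d,q+1]$ differ by at most $K\sqrt{Y_q}/\gamma$ in $w$ and by at most $K\sqrt{Y_q}$ in $\mu$. Let $n\in\{q,q+1\}$, and let $n_i<n$ be the last update of agent $i$ before $n$. It used only iterates from this window. Its optimality conditions give

$$
\|E(w^n)\|\le\frac{\varepsilon'}\gamma\sqrt{Y_q},\qquad
\operatorname{dist}\!\big(-\nabla_{w_i}\mathcal L(p^n)-\gamma s_i^{n_i},\,N_{\mathcal K_i}(w_i^n)\big)\le\varepsilon'\sqrt{Y_q}.\tag{12}
$$

Here the own multiplier is current, and outdated foreign multipliers act only through operators of norm at most $\varepsilon$.

Subtract the stationarity relations for $n=q+1$ and $n=q$. Apply the adjoint of the right inverse of $E'(w^q)$, which annihilates the normal vectors. This yields

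$$
\|z^q\|^2\le K\gamma^2\sum_{n=q-d}^q\|s^n\|^2+\varepsilon'Y_q .\tag{13}
$$

*Step 2: Descent.* Taylor's formula gives

$$
\mathcal L(p^{q+1})-\mathcal L(p^q)\le\langle\nabla_w\mathcal L(p^{q+1}),s^q\rangle+\Lambda\|s^q\|^2+\langle z^q,E(w^q)\rangle .
$$

Since $w^q\in\mathcal K$, normal vectors at $w^{q+1}$ have a nonnegative product with $s^q$. Therefore (12) implies

$$
\gamma\big(\mathcal L(p^{q+1})-\mathcal L(p^q)\big)\le-\gamma^2\|s^q\|^2+\varepsilon'Y_q .\tag{14}
$$

*Step 3: Distance to the solution.* By (12), $p^{q+1}$ solves the linearized central conditions with a perturbation of size $K\sqrt{Y_q}+\Lambda\|p^{q+1}-p^*\|^2$. In a small neighborhood, Lemma 2 gives

$$
\|p^{q+1}-p^*\|\le\Lambda\sqrt{Y_q}.\tag{15}
$$

Let $h=w^{q+1}-w^*$. Comparing the stationarity relations at $p^{q+1}$ and $p^*$ as in (13) gives $\|\mu^{q+1}-\mu^*\|\le K\sqrt{Y_q}+\Lambda\|h\|$. The distance of $h$ from $\ker E'(w^*)$ is at most $K\|E(w^{q+1})\|+\Lambda\|h\|^2$. Coercivity and first-order optimality thus imply

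$$
\mathcal L(w^{q+1},\mu^*)-\mathcal L(p^*)\ge\Lambda^{-1}\|h\|^2-\Lambda\|E(w^{q+1})\|^2 .
$$

Add $\langle\mu^{q+1}-\mu^*,E(w^{q+1})\rangle$ and use (12) and Young's inequality. This proves the lower bound in

$$
-\varepsilon'Y_q\le\gamma\big(\mathcal L(p^{q+1})-\mathcal L(p^*)\big)\le\gamma\Lambda Y_q .\tag{16}
$$

For the upper bound, expand $\mathcal L(p^*)=\mathcal L(w^*,\mu^{q+1})$ about $w^{q+1}$. By (12), the difference is at most $K\sqrt{Y_q}\|h\|+\Lambda\|h\|^2$, and (15) applies.

*Step 4: Summation.* For $2d<q_1\le q_2$, sum (14) and (13) and use (16). Since $\sum_{q_1}^{q_2}Y_q\le(2d+1)\big(Y_{q_1-1}+\sum_{q_1}^{q_2}y_q\big)$, the terms with $\varepsilon'$ can be absorbed. We obtain

$$
\sum_{q=q_1}^{q_2}y_q\le K_\gamma Y_{q_1-1},\tag{17}
$$

with $K_\gamma$ independent of $q_1,q_2$.

The first $2d+1$ events enlarge the error by at most a fixed factor, because the $\Phi_i$ are Lipschitz. If the iterates up to $q_2$ are sufficiently close to $p^*$, then $p^{q_2+1}$ still lies in the working neighborhood. Now (15) and (17), with $q_1=2d+1$, bound its error by a fixed multiple of $\|p^0-p^*\|$. For small $\varrho$, induction validates all estimates for all $q$.

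Finally, the tails $Z_q=\sum_{n\ge q}y_n$ satisfy $Z_q\le K_\gamma(Z_{q-2d-1}-Z_q)$. They decay geometrically, and (15) proves the claim. The weighted and unweighted norms are equivalent. ∎

### 3.4. Necessity of the criterion

Consider a linear network $\dot x=\mathsf Ax+\mathsf Bu$ with convex costs of degree at most two, free inputs, and $\sigma=0$. Let $\mathsf A_0$ be the block diagonal part of $\mathsf A$, and let $\mathsf e$ be the unit vector of a bounded state $x_c$. Denote the relative degrees of $x_c$ for $(\mathsf A,\mathsf B)$ and $(\mathsf A_0,\mathsf B)$ by $r$ and $r_0$. Set

$$
\mathsf b=\mathsf e^\top\mathsf A^{r-1}\mathsf B,\qquad \mathsf b_0=\mathsf e^\top\mathsf A_0^{r_0-1}\mathsf B,\qquad N=2\dim x+\dim u .
$$

We study the synchronous iteration (3) and allow the two customary remedies. These are a cost term $\frac{\gamma'}2(\|x_i-\hat x_i\|^2+\|u_i-\hat u_i\|^2)$ with $\gamma'\ge0$, and damping, in which only a fraction $\theta\in(0,1]$ of each step is taken. Define the amplification

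$$
\Gamma_q=\limsup_{p^0\to p^*}\frac{\|p^q-p^*\|}{\|p^0-p^*\|}.
$$

An estimate of the form (8) requires $\limsup_q\Gamma_q^{1/q}\le C<1$.

**Theorem 3.** Let $T>0$ be arbitrary. Suppose that $c$ is the only bound that becomes active at the optimum, and that its multiplier is a measure dominating $\nu_0\,d\tau$, $\nu_0>0$, on an open interval $I\subset(0,T)$.

1. If $r<r_0<\infty$, then $\Gamma_q^{1/q}\to\infty$ for every $\gamma'\ge0$ and $\theta\in(0,1]$.
2. If $r=r_0<\infty$, $\gamma'=0$, and $\theta=1$, then
$$
\liminf_{q\to\infty}\Gamma_q^{1/q}\ge\left(\frac{\mathsf bR^{-1}\mathsf b^\top}{\mathsf b_0R^{-1}\mathsf b_0^\top}\right)^{1/N}-1 .
$$

*Proof.* Let $Q$ be the Hessian of $\sum_il_i$. On $I$, variations of $(x,u,\lambda,\nu)$, where $\nu$ is the multiplier density, enter the central optimality conditions through $\mathsf P(D)$, with

$$
\mathsf P(s)=\begin{pmatrix}Q&0&\mathsf A^\top+s&\mathsf e\\0&R&\mathsf B^\top&0\\\mathsf A-s&\mathsf B&0&0\\\mathsf e^\top&0&0&0\end{pmatrix}.
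$$

Let $\mathsf P_0$ be the same matrix with $\mathsf A_0$, $\operatorname{diag}(\nabla^2_{x_ix_i}l_i)+\gamma'$, and $R+\gamma'$ in place of $\mathsf A,Q,R$. An undamped step with an unchanged active set solves $\mathsf P_0(D)y^+=(\mathsf P_0-\mathsf P)y$. The last column of $\mathsf P_0-\mathsf P$ vanishes. The damped step therefore has a rational $N\times N$ symbol $\Psi(s)$ acting on $(x,u,\lambda)$, with denominator $\Delta=\det\mathsf P_0$ and

$$
\det(\mathrm{Id}-\Psi)=\theta^N\det\mathsf P/\det\mathsf P_0 .
$$

*Step 1: High frequencies.* Put $\mathsf G=(\mathrm i\omega-\mathsf A)^{-1}\mathsf B$ and $\Pi=R+\mathsf G^*Q\mathsf G$. Eliminating $x$ and $\lambda$ gives

$$
|\det\mathsf P(\mathrm i\omega)|=|\det(\mathrm i\omega-\mathsf A)|^2\,\det\Pi\cdot\mathsf e^\top\mathsf G\Pi^{-1}\mathsf G^*\mathsf e\sim\omega^{2\dim x-2r}\det R\cdot\mathsf bR^{-1}\mathsf b^\top
$$

as $\omega\to\infty$. The analogous formula holds for $\mathsf P_0$, so $\Delta\not\equiv0$. Thus $|\det(\mathrm{Id}-\Psi(\mathrm i\omega))|$ tends to infinity in case 1 and to the stated quotient in case 2. The spectral radius $\rho(\omega)$ of $\Psi(\mathrm i\omega)$ satisfies $(1+\rho(\omega))^N\ge|\det(\mathrm{Id}-\Psi(\mathrm i\omega))|$. It remains to prove

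$$
\liminf_{q\to\infty}\Gamma_q^{1/q}\ge\liminf_{\omega\to\infty}\rho(\omega).\tag{18}
$$

*Step 2: Exact iterates.* Fix $q$ and take an initial variation $\Delta(D)^qh$ with $h\in C_c^\infty(I;\mathbb R^N)$. Since $\Delta\Psi$ is polynomial, each of the next $q$ linear steps has a solution supported in $\operatorname{supp}h$. The same holds for the variation of $\nu$. All initial and terminal conditions are preserved.

After scaling $h$ by a small factor, the multiplier stays nonnegative and the other bounds stay inactive during these steps. The perturbed trajectories then satisfy the full local optimality conditions and are the unique local solutions by strict convexity. Their adjoints are also unique almost everywhere. Indeed, the difference of two multiplier measures annihilates all input responses of $x_c$. Since $r_0<\infty$, these include all smooth functions vanishing near $\tau=0$. Hence the linear steps are the actual SBDP iterates.

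*Step 3: Wave packets.* Choose a Gevrey function $\phi\in C_c^\infty(I)$ with $\int\phi=1$ and $\sup|D^n\phi|\le K(Kn^2)^n$. Let $n_q=q\max\{1,\deg\Delta\}+\bar r$ and $\omega=n_q^3$. For a unit eigenvector $v$ of $\Psi(\mathrm i\omega)$ whose eigenvalue has modulus $\rho(\omega)$, put

$$
y^0=\Delta(\mathrm i\omega)^{-q}\Delta(D)^q(e^{\mathrm i\omega\tau}\phi)\,v=e^{\mathrm i\omega\tau}\prod_{s:\,\Delta(s)=0}\Big(1+\frac D{\mathrm i\omega-s}\Big)^q\phi\,v ,
$$

where roots are counted with multiplicity. For large $q$, the derivatives of $y^0$ up to order $\bar r$ are bounded by $K\omega^{\bar r}(1+Kn_q^2/\omega)^{n_q}\le K\omega^{\bar r}$. This bounds the initial error in the norm of $p$.

After $q$ steps, $\int e^{-\mathrm i\omega\tau}y^q\,d\tau=\Psi(\mathrm i\omega)^qv$. Insert a fixed cutoff equal to one on $\operatorname{supp}\phi$ and integrate by parts in the adjoint components. This bounds the integral by $K\omega^{\bar r}$ times the error in $p$. Passing to the real or imaginary part gives $\Gamma_q\ge K^{-1}\omega^{-2\bar r}\rho(\omega)^q$. As $\omega$ is polynomial in $q$, (18) follows. ∎

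Case 1 holds however weak the coupling along the faster path is. The theorem concerns the growth of small errors and makes no claim about the iteration after the active set changes. Combining it with Theorem 1 gives the characterization.

**Corollary 1.** Fix a dependency graph as in Section 2, its partition into agents, and the set $\mathcal C$. The conclusion of Theorem 1 holds for every problem (1) with this structure that satisfies Assumption 1 if and only if Assumption 2 holds. If Assumption 2 fails, there is such a problem, linear-quadratic and convex, for which synchronous SBDP admits no local R-linear estimate of the form (8) on any horizon.

*Proof.* Sufficiency is Theorem 1. Suppose Assumption 2 fails at $c$. Take linear dynamics with gain one on arcs inside an agent and gain $a\ge1$ on arcs between agents. Let all inputs be free, and let $R=\mathrm{Id}$, $\sigma=0$, $b_c=0$, and all other bounds equal one. Use the state cost $-x_c$, no terminal cost, and $\mathbb X_0=\{0\}$.

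Positive gains exclude cancellations, so Assumption 1 holds and $r=r_c\le r_0<\infty$. For every $T$, the solution is $x=u=\lambda=0$ with $\nu=1$. If $r<r_0$, case 1 of Theorem 3 applies. Otherwise, some shortest path uses an arc between agents. Then $\mathsf b$ has an entry of size at least $a$, while $\mathsf b_0$ does not depend on $a$. For large $a$, the bound in case 2 exceeds one. ∎

## 4. Stability analysis

We return to the nonlinear network and the DMPC law of Section 3.2. Suppose that $f_i$, $l_i$, and $L_i$ vanish at the origin, that $0\in\mathbb U_i$, and that $b_c>0$. Fix any slope $\sigma>0$. As in Pierer von Esch et al. (2026), the exact central controller is assumed to be stabilizing.

**Assumption 4.** The set $\{V\le\alpha\}$ lies in $\mathbb X_0$, and there are $a_1,a_2,a_3>0$ such that, for $\xi\in\mathbb X_\alpha$,

$$
a_1|\xi|^2\le V(\xi)\le a_2|\xi|^2,\qquad V(x^*(\Delta t;\xi))\le V(\xi)-a_3|\xi|^2 .
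$$

Lipschitz continuity of $V$ or of the optimal solution is not assumed. The estimates needed instead are proved on

$$
\mathbb X_*=\{\xi\in\mathbb X_\alpha:\ \xi_c\le b_c-\sigma\Delta t/2,\ c\in\mathcal C\}.
$$

**Lemma 4.** Let Assumptions 1 and 2 hold. There is $\bar T>0$ such that, for any fixed $0<\Delta t\le T\le\bar T$, there are $K,\varrho>0$ with

$$
\|p^*(\xi)\|\le K|\xi|,\qquad V(\xi')\le V(\xi)+K\big(|\xi|+|\xi'-\xi|\big)|\xi'-\xi|\tag{19}
$$

for all $\xi\in\mathbb X_*$ and $|\xi'-\xi|\le\varrho$.

*Proof.* Use the construction of Theorem 1 with $\delta<\min_cb_c/2$. Near the origin, $\mathcal A$ is empty, $\Phi_i^0(0,0)=0$, and $\zeta_i(0,0)=O(|\xi|)$. Hence $\Phi(0)=O(|\xi|)$, and (10) gives the first estimate. Away from the origin, it follows from $\|p^*\|\le K$.

The optimal inputs are uniformly bounded in $L^2$. There is thus a uniform $\tau_0\in(0,\Delta t]$ such that $x^*$ has slack at least $\sigma\Delta t/4$ in all tightened bounds on $[0,\tau_0]$. Let $\chi$ be smooth, equal to one near zero, and zero after $\tau_0$. For $\xi'$ near $\xi$, the trajectory

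$$
x'=x^*+\chi\cdot\big(\pi(\cdot;\xi')-\pi(\cdot;\xi)\big)
$$

satisfies the bounds. Together with $u^*$, it has a representation $w'$ for the initial state $\xi'$. Both $\|w'-w^*\|$ and its residual $\|E(w')\|$ are at most $K|\xi'-\xi|$.

By Assumption 1, $A(\xi)$ has a uniformly bounded right inverse $S$ with range in the space $\mathcal W^0$ of Theorem 1. Near zero, the map $y\mapsto y-E(w'+Sy)$ has Lipschitz constant $O(\sqrt T+|\xi'-\xi|)$. For small $\bar T$ and $\varrho$, it has a fixed point of norm at most $K|\xi'-\xi|$. The correction $Sy$ changes neither the restricted inputs nor the states in $\mathcal A$, and the other bounds remain inactive. Thus $w'+Sy$ is feasible for $\xi'$.

The cost is smooth in $(\xi,w)$, and its gradient vanishes at the origin. Together with the first estimate, this proves the second. ∎

**Theorem 4.** Let Assumptions 1 and 2 hold, let $0<\Delta t\le T\le\bar T$ with $\bar T$ from Lemma 4, and let Assumption 4 hold for this horizon. There is a finite $\bar n$ such that, for every $x(0)\in\mathbb X_*$, the DMPC law has the following properties:

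1. The sampled states remain in $\mathbb X_*$, and all local problems are solvable.
2. The input constraints and $x_c(t)\le b_c$, $c\in\mathcal C$, hold throughout, including between samples.
3. There are $K,a>0$, independent of $x(0)$ and of the schedule, with $|x(t)|\le Ke^{-at}|x(0)|$.

*Proof.* Let $\xi=x(t_\ell)\in\mathbb X_*$. By (8) and (19), the planned input differs from $u^*$ by at most $KC^{\bar n}|\xi|$ in $L^2$. Gronwall's lemma gives

$$
|x(t_\ell+\tau)-x^*(\tau)|\le\varepsilon|\xi|,\qquad 0\le\tau\le\Delta t,\qquad \varepsilon=KC^{\bar n}.
$$

Choose $\bar n$ such that $\varepsilon|\xi|\le\sigma\tau_0/4$ on $\mathbb X_0$. The optimal trajectory lies below $b_c$ by at least $\sigma\Delta t/4$ on $[0,\tau_0]$ and by at least $\sigma\tau$ afterward. The true state therefore satisfies the original bounds on the whole interval. At its end, $x_c(t_{\ell+1})\le b_c-\sigma\Delta t/2$. The input constraints hold by (7).

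Assumption 4 and the tightening give $x^*(\Delta t)\in\mathbb X_*$ and $|x^*(\Delta t)|\le K|\xi|$. Applying (19) at this point yields

$$
V(x(t_{\ell+1}))\le V(\xi)-a_3|\xi|^2+K\varepsilon|\xi|^2\le\Big(1-\frac{a_3}{2a_2}\Big)V(\xi)
$$

for sufficiently large $\bar n$. Hence $\mathbb X_*$ is invariant, Theorem 1 applies at the next sample, and the sampled states decay exponentially. The bound $|x(t_\ell+\tau)|\le K|\xi|$ completes the proof. ∎

## 5. Analytical validation

The following examples are solved by hand. No simulations are reported.

**i) The closed-loop assumptions are compatible.** Take the three-agent system $\dot x_i=u_i+\sum_{j\in\mathcal N_i}\sin x_j$ of Pierer von Esch et al. (2026), with stage costs $x_i^2+0.1u_i^2$. Let the inputs be free, and add bounds $x_i\le b_i$ with $b_i>0$ and the terminal cost $|x|^2$. All depths equal one, so Assumptions 1 and 2 hold.

The feedback $u_i=-x_i-\sum_j\sin x_j$ gives $\dot x=-x$ and $|u|\le3|x|$. It preserves $x_i\le b_i-\sigma T$ if $\sigma T<b_i$. Along it, the derivative of the terminal cost plus the stage cost is at most $-0.1|x|^2$. The usual shifting argument gives the decrease in Assumption 4 on every such horizon. Integrating $\frac{d}{d\tau}|x|^2$ gives $|\xi|^2\le KV(\xi)$ uniformly in $T$, so one compact set $\mathbb X_0$ serves all short horizons.

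**ii) Vehicle following exhibits all three regimes.** Let a leader and a follower have velocities with $D^{n_1}v_1=u_1$ and $D^{n_2}v_2=u_2$, where $n_1,n_2\ge1$. The follower owns the spacing deficit $x_c\le0$, with $\dot x_c=v_2-v_1$. Take $\xi=0$, $\sigma=0$, and the stage cost $-x_c+\frac12(R_1u_1^2+R_2u_2^2)$.

On the boundary arc, the follower reproduces $v_1$, so variations obey $u_2^+=s^{n_2-n_1}u_1$. The adjoint equations give $u_1^+=-(R_2/R_1)(-s)^{n_2-n_1}u_2$. Two iterations therefore multiply frequency $\omega$ by

$$
-\frac{R_2}{R_1}\,\omega^{2(n_2-n_1)} .
$$

For $n_2<n_1$, Assumption 2 holds and Theorem 1 applies. For $n_2>n_1$, case 1 of Theorem 3 applies for all weights. Assigning $x_c$ to the leader then restores Assumption 2.

For identical vehicles, the factor has modulus one, and (18) excludes the estimate (8) on every horizon. However, the vehicle index is a regular grading, also for longer platoons. Theorem 2 therefore restores local R-linear convergence.

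**iii) The grading cannot be dropped from Theorem 2.** Consider two agents with $\dot x_i=v_i+av_j$, $\dot v_i=u_i$, and $x_i\le0$, where $j\ne i$ and $a>1$. Take $\xi=0$ and stage costs $-x_i+\frac12u_i^2$. The central rows $(1,a)$ and $(a,1)$ are independent, and the solution $p^*=0$ is coercive with $\nu_i=1$.

For small, smooth, compactly supported errors, both bounds remain active. Indeed, the variation of $\nu_i$ is obtained from the stationarity conditions by differentiation alone. The constraints then force $v_i^+=-av_j$ in each synchronous step. The error grows by the factor $a$ for every choice of $T,\gamma,\vartheta,\kappa$.

## 6. Conclusions

For input-affine networks with quadratic input costs and independent active bounds, the short-horizon convergence of asynchronous SBDP extends to state constraints of any order exactly for those dependency graphs in which each bound is reached first from inside its own agent. The criterion can be checked by a shortest-path search and indicates which agent should own a bound. A weighted proximal term gives local convergence to coercive solutions on arbitrary horizons under bounded delays. On short horizons, nominal stability and a small tightening lead to a stable closed loop that respects the bounds.

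Three questions remain open: saturation of the inputs that enforce an active state bound, sharp gain conditions for cyclic ties, and a closed-loop theorem for the regularized method on long horizons.
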